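# Optimal exchangeable corrections for the parallel splitting ALM: an exact trade-off between storage and rate on linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and He made the Jacobian splitting of the augmented Lagrangian method (ALM) convergent for $m$-block separable convex programs by a constant correction step, for every regularization factor $\tau>(m-4)/4$. Their scheme stores $m+1$ vectors, one more than the classical parallel ADMM. We ask what this extra vector is worth. We first show that the implemented form of their scheme is equivalent to the relaxed proximal Jacobian ALM with a factor $\tau'\ge m-1$. We then find the fastest constant correction among those with scalar coefficients that treat all blocks alike. Speed is measured by the worst-case convergence factor on linear problems whose Friedrichs angle has sine at least $\sigma$, for $m\ge3$ and a known $\sigma\le1/\sqrt2$. The optimal factors with $m$, $m+1$ and $m+2$ stored vectors are obtained in closed form. To leading order they are $1-\sigma^2$, $1-\sigma/\sqrt2$ and $1-\sigma$. No method that moves in the spans of the primal and dual residuals improves on the last factor, whatever its storage. The three optimal schemes converge for every convex problem with a saddle point and full column-rank blocks. Under an error bound with constant $\sigma$, the scheme with $m+1$ vectors also has a global factor $1-\Omega(\sigma)$, without restarts.

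**Keywords** Convex programming · Augmented Lagrangian method · Jacobian decomposition · Correction matrix · Optimal convergence factor

**Mathematics Subject Classification (2010)** 90C25 · 90C06 · 65K05

## 1 Introduction

We consider the separable convex minimization problem with linear constraints

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, the functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, $A_i\in\Re^{l\times n_i}$ and $b\in\Re^l$. We always assume that each $A_i$ has full column rank and that the Lagrangian has a saddle point.

Parallel versions of the augmented Lagrangian method (ALM) store a multiplier $\lambda^k$ and vectors $u_i^k\in\Re^l$ that stand for $A_ix_i^k$. Given a penalty parameter $\beta>0$ and a regularization factor $\tau>-1$, they compute the predictor

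$$\begin{cases}\tilde x_i^k=\arg\min\limits_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\big\|A_ix_i+\sum_{j\ne i}u_j^k-b\big\|^2+\frac{\tau\beta}2\|A_ix_i-u_i^k\|^2\Big\},\\ \tilde u_i^k=A_i\tilde x_i^k\quad(i=1,\dots,m),\qquad\tilde\lambda^k=\lambda^k-\beta R^k.\end{cases}\tag{1.2}$$

We write $R^k=\sum_iu_i^k-b$ and $\tilde R^k=\sum_i\tilde u_i^k-b$. The simplest way to complete the iteration is the relaxation

$$u_i^{k+1}=u_i^k-\gamma(u_i^k-\tilde u_i^k),\qquad\lambda^{k+1}=\lambda^k-\gamma\beta\tilde R^k.\tag{1.3}$$

We call (1.2)–(1.3) the relaxed proximal Jacobian ALM. It may diverge for $\tau=0$ and $\gamma=1$, and a small $\gamma$ restores convergence [11]. Alternatively, one can keep $\gamma=1$ and take $\tau>m-1$ [4,14], or even $\tau>3m/4-1$ [13]. The choice $\tau=m-1$, $\gamma=1$ gives the classical parallel alternating direction method of multipliers (ADMM). This is Spingarn's decomposition method [23], an instance of Douglas–Rachford splitting [6].

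Xu and He [25] lowered the requirement to $\tau>(m-4)/4$. The scheme they implement, (3.7) in [25], follows (1.2) by

$$u_i^{k+1}=u_i^k-\alpha\Big\{2(u_i^k-\tilde u_i^k)+\frac{\tilde R^k}{1+\tau}\Big\},\qquad\lambda^{k+1}=\lambda^k-\alpha\beta(R^k+\tilde R^k),\tag{1.4}$$

with $\alpha\in(0,1)$. With $w=(u_1;\dots;u_m;\lambda)$, both (1.3) and (1.4) have the form

$$w^{k+1}=w^k-(M\otimes I_l)(w^k-\tilde w^k),\tag{1.5}$$

where $M\in\Re^{(m+1)\times(m+1)}$ commutes with all permutations of the first $m$ indices. We call such a correction *exchangeable*. Many more convergent corrections were constructed later [12,16], but the convergence conditions do not say which is fastest.

One feature of (1.4) suggests how to approach this question. The parallel ADMM can be run with $m$ stored vectors of length $l$. The correction (1.4) uses the old residual $R^k$ as well as the new one, and in general it needs $m+1$. *What is the extra vector worth, and which correction makes the best use of it?*

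The purpose of this paper is to answer this question. The best correction turns out to be

$$\begin{cases}u_i^{k+1}=u_i^k-(1+\rho)(u_i^k-\tilde u_i^k)+\frac1m\big\{(\rho+a)R^k-(1+\rho+h_2)\tilde R^k\big\},\\ \lambda^{k+1}=\lambda^k-\beta\big\{(1-a)R^k+\big(h_2+\frac{1+\tau}mh_1\big)\tilde R^k\big\},\end{cases}\tag{1.6}$$

for a suitable $\rho\in(0,1)$, where

$$a=\frac{\rho(\rho^2+3\rho-2)}{3-\rho},\qquad h_1=\frac{3-\rho}{3+\rho},\qquad h_2=1+a-h_1.\tag{1.7}$$

It has the same cost as (1.4), and any $\tau>-1$ may be used.

We measure speed on the problems with linear $\theta_i$ and $\mathcal X_i=\Re^{n_i}$ whose Friedrichs angle has sine at least $\sigma$ (Subsect. 2.3). These problems describe the final phase of splitting methods on nondegenerate polyhedral problems [18]. The parallel ADMM has the factor $c=\sqrt{1-\sigma^2}$ on them [2]. Set

$$\rho_0=\sqrt{\frac{1-\sigma^2}{1+\sigma^2}},\qquad\rho_1=\frac{4c}{3+c+\sqrt{(1-c)(9+7c)}},\qquad\rho_2=\sqrt{\frac{1-\sigma}{1+\sigma}}.\tag{1.8}$$

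Our results are as follows. The statements about worst-case factors assume $m\ge3$ and $\sigma^2\le1/2$.

1. The correction (1.4) generates the same points $\tilde x^k$ as (1.3) with a factor $\tau'\ge m-1$, and $\tau'\to\infty$ as $\tau\downarrow(m-4)/4$. Its worst-case factor is never below $c$ (Theorem 1).
2. The smallest worst-case factor of an exchangeable correction is $\rho_1$, and (1.6) attains it. For the analogous stationary schemes with $m$ and $m+2$ vectors, the optimal factors are $\rho_0$ and $\rho_2$ (Theorems 4 and 5).
3. No method that moves in the spans of the past primal and dual residuals has a factor below $\rho_2$, even with unlimited storage and adaptive coefficients (Theorem 5).
4. The three optimal schemes converge for every problem (1.1), whatever estimate of $\sigma$ is used to tune them (Theorem 2). Under an error bound with known constant $\sigma$, (1.6) reduces the distance to the solution set by a factor $\varepsilon$ in $O(\sigma^{-1}\log\frac1{\sigma\varepsilon})$ iterations (Theorem 3).

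**Table 1** Worst-case iterations per decimal digit, evaluated from the exact factors

| Scheme | Vectors | Factor | $\sigma=0.1$ | $\sigma=0.01$ |
|---|---|---|---|---|
| (1.4), best $\tau$ and $\alpha$ | $m+1$ | $c\approx1-\sigma^2/2$ | 458 | 46049 |
| Optimal | $m$ | $\rho_0\approx1-\sigma^2$ | 230 | 23026 |
| Optimal, (1.6) | $m+1$ | $\rho_1\approx1-\sigma/\sqrt2$ | 32 | 325 |
| Optimal | $\ge m+2$ | $\rho_2\approx1-\sigma$ | 23 | 230 |

The closest earlier results improve the cost per digit from $\sigma^{-2}$ to $\sigma^{-1}$ by restarted averaging [1] or restarted Halpern iteration [5,19]. These methods keep a second copy of the whole iterate, and the extrapolation of [20] keeps several. The correction (1.6) reaches the same order with no storage beyond that of (1.4), and one more vector gives the best possible constant.

Minimal storage has been studied as a condition for convergence [22], whereas we relate storage to the rate. The number $\rho_2$ is the classical Chebyshev factor for symmetric indefinite systems [9]. What we add is that two vectors of length $l$ suffice to attain it with a globally convergent scheme, and that separate treatment of the primal and dual residuals cannot improve it. The smaller factor $\rho_2^2$ in [8] concerns feasibility problems, where an optimal multiplier is known in advance. Our scheme with $m$ vectors belongs to the convergent family of [7], and we contribute only its optimal tuning. We use transfer functions to analyze and compare algorithms, as in [17,26].

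Section 2 gives a normal form for the corrections. Section 3 identifies (1.4) and presents the new schemes. Their convergence is proved in Sect. 4 and their optimality in Sect. 5. Section 6 concludes.

## 2 Preliminaries

We use the following standard facts (see, e.g., [3]).

**Lemma 1** *Let $f$ be closed, proper and convex, and let $J(z)=\arg\min_u\{f(u)+\frac12\|u-z\|^2\}$. Then $J$ is continuous, $\partial f$ is monotone, and $u=J(z)$ if and only if $z-u\in\partial f(u)$.*

### 2.1 A characterization of the solutions of (1.1)

Put $r=(1+\tau)\beta$. For $v\in\Re^l$ write $[v]=(v;\dots;v)\in\Re^{ml}$. Let $\mathcal D$ be the subspace of all such vectors and $P$ the orthogonal projection onto it. The set $\mathcal U=\{u\mid\sum_iu_i=b\}$ is a translate of $\mathcal D^\perp$.

Define $f(u)=\frac1r\sum_i\theta_i(x_i)$ if $u_i=A_ix_i$ with $x_i\in\mathcal X_i$ for all $i$, and $f(u)=+\infty$ otherwise. This function is closed, proper and convex. Through $y_i=A_ix_i$ and $\nu=[\lambda]/r$, the saddle points of (1.1) correspond to the elements of

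$$Z^*=\{(y,\nu)\in\mathcal U\times\mathcal D\mid\nu\in\partial f(y)\}.$$

With any $(y,\nu)\in\mathcal U\times\mathcal D$ we associate

$$\tilde u=J(y+\nu),\qquad d=(I-P)(\tilde u-y),\qquad e=P(\tilde u-y),\qquad g=\nu-d-e.\tag{2.1}$$

By Lemma 1, $g\in\partial f(\tilde u)$. The vectors $e$ and $d$ are the primal and dual residuals, and both vanish exactly when $(y,\nu)\in Z^*$. One evaluation of $J$ is one parallel round of subproblems.

### 2.2 A normal form of (1.5)

Put $\omega=m/(1+\tau)$ and

$$s^k=\frac{[R^k]}m,\qquad y^k=u^k-s^k,\qquad\nu^k=s^k+\frac{[\tilde\lambda^k]}r=\frac{[\lambda^k]}r+(1-\omega)s^k.\tag{2.2}$$

By a *stationary scheme with $m+j$ vectors* we mean an iteration

$$y^{k+1}=y^k+\gamma d^k,\qquad\begin{pmatrix}\nu^{k+1}\\ s^{k+1}\end{pmatrix}=E\begin{pmatrix}\nu^k\\ s^k\end{pmatrix}-Be^k,\qquad E=\begin{pmatrix}1&*\\0&E'\end{pmatrix},\tag{2.3}$$

where $s^k\in\mathcal D^j$, $\gamma\in\Re$, and $E\in\Re^{(j+1)\times(j+1)}$ and $B\in\Re^{j+1}$ act blockwise. The form of $E$ makes every point of $Z^*\times\{0\}$ fixed. It suffices to store the $m$ blocks of $y^k+\nu^k$ and $j$ further vectors of length $l$. The parallel ADMM is the case $j=0$, $\gamma=B=1$.

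**Lemma 2** *For every $\tau>-1$ and $\beta>0$, the change of variables (2.2) turns the methods (1.2), (1.5) with exchangeable $M$ into exactly the schemes (2.3) with $j=1$.*

*Proof* Up to a constant, the $i$-th objective in (1.2) is $\theta_i(x_i)+\frac r2\|A_ix_i-u_i^k-\tilde\lambda^k/r\|^2$. Hence $\tilde u^k=J(y^k+\nu^k)$ and $e^k=[\tilde R^k]/m$. The exchangeable matrices are

$$M=\begin{pmatrix}\gamma I_m+m_1\mathbf 1\mathbf 1^T&m_2\mathbf 1\\ m_3\mathbf 1^T&m_4\end{pmatrix},$$

with five free scalars. Such a matrix moves $y^k$ by $\gamma d^k$. We have $\sum_i(u_i^k-\tilde u_i^k)=R^k-\tilde R^k$ and $\lambda^k-\tilde\lambda^k=\beta R^k$. As $m_1,\dots,m_4$ vary, the increments of $R^k$ and $\lambda^k$ therefore range over all linear combinations of $R^k$ and $\tilde R^k$. Equivalently, the increments of $\nu^k$ and $s^k$ range over all linear combinations of $s^k$ and $e^k$. ∎

A *span method* is any rule for which

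$$y^k\in y^0+\operatorname{span}\{d^0,\dots,d^{k-1}\},\qquad\nu^k\in\nu^0+\operatorname{span}\{e^0,\dots,e^{k-1}\}.\tag{2.4}$$

The coefficients may depend on $k$, on the history and on the problem. This class contains (2.3) with $s^0=0$. It also contains the inertial, Halpern, restarted and Anderson accelerations of the parallel ADMM.

### 2.3 The test problems and some basic polynomials

Let $\Pi_i$ be the orthogonal projection onto the range of $A_i$. Put $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_m)$ and $\bar\Pi=\frac1m\sum_i\Pi_i$. For $\sigma\in(0,1)$, let $\mathcal L(\sigma)$ be the class of problems (1.1), with $m$ fixed and all other dimensions arbitrary, such that each $\theta_i$ is linear, $\mathcal X_i=\Re^{n_i}$, and every nonzero eigenvalue of $\bar\Pi$ is at least $\sigma^2$. The last condition says that the Friedrichs angle between the range of $\Pi$ and $\mathcal D^\perp$ has sine at least $\sigma$.

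Let $\operatorname{dist}_k$ be the distance from $(y^k,\nu^k,s^k)$ to $Z^*\times\{0\}$, with $s^k$ omitted for span methods. The *worst-case factor* of a method is

$$\limsup_{k\to\infty}\Big(\sup\frac{\operatorname{dist}_k}{\operatorname{dist}_0}\Big)^{1/k},$$

where the supremum is over $\mathcal L(\sigma)$ and all starting points with $\operatorname{dist}_0>0$.

On $\mathcal L(\sigma)$ the map $J$ is affine with linear part $\Pi$. By the two-subspace theorem [10], $\Re^{ml}$ is an orthogonal sum of planes and lines that are invariant under both $P$ and $\Pi$. Each plane has an orthonormal basis in which

$$P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\Pi=\Pi_\varphi:=\begin{pmatrix}\cos^2\varphi&\sin\varphi\cos\varphi\\ \sin\varphi\cos\varphi&\sin^2\varphi\end{pmatrix},\qquad0<\varphi<\frac\pi2.$$

We call it a *$t$-plane*, where $t=\sin^2\varphi$. The number $t$ is an eigenvalue of $\bar\Pi$, because $P\Pi[v]=[\bar\Pi v]$. Each line is a coordinate axis of the same model with $t=0$ or $t=1$. If $(y,\nu)$ denotes the coordinates of the error from a fixed solution, then

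$$\begin{pmatrix}d\\e\end{pmatrix}=(\Pi_\varphi-\Pi_0)\begin{pmatrix}y\\ \nu\end{pmatrix},\qquad(\Pi_\varphi-\Pi_0)^2=tI.\tag{2.5}$$

In particular, the lines with $t=0$ span the directions of $Z^*$.

For a scheme (2.3), let $p(\zeta)=\det(\zeta I-E)$, and let $G(\zeta)$ be the first entry of $(\zeta I-E)^{-1}B$. By (2.5) and a Schur complement, its iteration matrix on a $t$-plane has the characteristic polynomial $p\,\{(\zeta-1+\gamma t)(1+tG)+\gamma t(1-t)G\}$. This equals

$$\chi_t=(1-t)\chi_0+t\chi_1,\qquad\chi_0=(\zeta-1)p,\qquad\chi_1=(\zeta-1+\gamma)\,p\,(1+G).\tag{2.6}$$

These polynomials are real and monic of degree $j+2$, and $(\zeta-1)^2$ divides $\chi_0$.

**Lemma 3** *Let $m\ge3$ and $\sigma^2\le1/2$.*

*(i) For each $t\in[\sigma^2,1]$, some problem in $\mathcal L(\sigma)$ has a $t$-plane.*

*(ii) Let $\varrho$ be the largest modulus of a root of $\chi_t$ over $t\in[\sigma^2,1]$. The worst-case factor of (2.3) is at least $\varrho$. It equals $\varrho$ if no eigenvalue of $E'$ has modulus above $\varrho$.*

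*Proof* (i) Let $\Gamma$ be the symmetric $m\times m$ matrix with eigenvalue $m(1-t)$ on $\mathbf 1$ and eigenvalue $mt/(m-1)$ on $\mathbf 1^\perp$. Its diagonal entries are $1$, so the columns $v_i$ of $\Gamma^{1/2}$ are unit vectors. Take $l=m$, $\theta_i=0$, $b=0$, and $A_i$ with range $v_i^\perp$. Then $\bar\Pi=I-\Gamma/m$ has the eigenvalues $t$ and $1-t/(m-1)\ge1/2$. This settles the case $t<1$. For $t=1$, both projections annihilate $(v_1;\dots;v_m)$ and fix $[\mathbf 1]$, and these two vectors span a $1$-plane.

(ii) The lower bound follows from (i). The iteration matrices for $t\in[\sigma^2,1]$ form a compact family. By Cauchy's formula, their $k$-th powers are uniformly $O(\varrho'^k)$ for every $\varrho'>\varrho$. On lines with $t=0$ only $s^k$ contributes to the distance, and there $s^{k+1}=E's^k$. ∎

## 3 Algorithms

All the schemes of this section split the multiplier as $\nu^k=\eta^k+\mu^k$ and take the form

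$$\begin{aligned}y^{k+1}&=y^k+\gamma d^k,&\qquad\eta^{k+1}&=\eta^k-h_1e^k,\\ \mu^{k+1}&=a\mu^k+\xi^k-h_2e^k,&\xi^{k+1}&=a\xi^k-h_3e^k,\end{aligned}\tag{3.1}$$

with $\eta^k,\mu^k,\xi^k\in\mathcal D$. For $j=1$ we drop $\xi$ and $h_3$, and for $j=0$ we also drop $\mu$ and $h_2$. In the notation of (2.6),

$$p=(\zeta-1)(\zeta-a)^j,\qquad G=\frac{h_1}{\zeta-1}+\frac{h_2}{\zeta-a}+\frac{h_3}{(\zeta-a)^2}.\tag{3.2}$$

Thus $\eta$ is an ordinary multiplier, while $\mu$ is a second multiplier that forgets its past geometrically.

### 3.1 What the correction (1.4) does

**Theorem 1** *Let $\tau>(m-4)/4$ and $\alpha\in(0,1)$. Put $\kappa=\omega(1-\omega/4)\in(0,1]$ and*

$$\tau'=\frac m\kappa-1=\frac{4(1+\tau)^2}{4(1+\tau)-m}-1\ \ge\ m-1,\qquad\beta'=\frac{(1+\tau)\beta}{1+\tau'}.$$

*The method (1.2), (1.4) generates the same sequence $\{\tilde x^k\}$ as (1.2)–(1.3) with the parameters $\tau'$, $\beta'$ and $\gamma=2\alpha$, started from a suitable point (the same point if $R^0=0$). If $m\ge3$ and $\sigma^2\le1/2$, its worst-case factor is*

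$$\sqrt{1-4\alpha(1-\alpha)\kappa\sigma^2}\ \ge\ c,$$

*with equality only for $\alpha=1/2$ and $\tau=(m-2)/2$.*

*Proof* In the variables (2.2), the step (1.4) reads $y^{k+1}=y^k+2\alpha d^k$ and

$$s^{k+1}=(1-2\alpha)s^k+\alpha(2-\omega)e^k,\qquad[\lambda^{k+1}]/r=[\lambda^k]/r-\alpha\omega(s^k+e^k).$$

Set $\mu=(1-\omega/2)s$ and $\eta=[\lambda]/r-\omega s/2$, so that $\nu=\eta+\mu$. Since $(1-\omega/2)^2=1-\kappa$, we obtain (3.1) with $j=1$ and

$$\gamma=2\alpha,\qquad a=1-\gamma,\qquad h_1=\gamma\kappa,\qquad h_2=-\gamma(1-\kappa).\tag{3.3}$$

For (1.3), the substitution $\mu=(1-\omega)s$, $\eta=[\lambda]/r$ gives (3.3) with $\omega$ in place of $\kappa$. The parameters $\tau',\beta'$ leave $r$ unchanged and satisfy $m/(1+\tau')=\kappa$, so the two recursions agree. If $\kappa<1$, every initial triple $(y^0,\eta^0,\mu^0)$ can be matched. If $\kappa=1$, then $\mu^0=0$ for both methods.

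By (2.6), (3.2) and (3.3),

$$\chi_t=(\zeta-a)\big\{(1-\kappa t)(\zeta-1)^2+\kappa t(\zeta-a)^2\big\}.$$

The roots of the quadratic are conjugate or equal. Their squared modulus is $1-\kappa t(1-a^2)\ge a^2$, which is largest at $t=\sigma^2$. Lemma 3 completes the proof. ∎

*Remark 1* The number $\kappa$ is invariant under $\omega\mapsto4-\omega$. At fixed $r$, lowering $\tau$ from $(m-2)/2$ towards $(m-4)/4$ therefore runs through the same methods as raising it to infinity. For $m=3$, the values $\tau=1/3,\,1,\,0$ tested in [25] give $\tau'=43/21,\ 11/5,\ 3$. The best iteration counts in Table 1 of [25] are 92, 94 and 109, in the same order.

*Remark 2* The paper [25] also states a correction involving $(A_i^TA_i)^{-1}$. It differs from (1.4) by the projections $\Pi_i$ and agrees with it when the $A_i$ are square, as in the experiments there. Theorem 1 concerns (1.4).

### 3.2 Three new choices of the coefficients

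In (3.3) the second multiplier has the gain $h_2\le0$. We shall make this gain positive. Given $\rho\in(0,1)$, take $\gamma=1+\rho$ in (3.1), together with one of the following choices:

- **(S0)** $j=0$ and $h_1=1-\rho$;
- **(S1)** $j=1$, with $a,h_1,h_2$ as in (1.7);
- **(S2)** $j=2$, $a=\rho^2$, $h_1=\dfrac1{1+\rho}$, $h_2=\dfrac{\rho^2(1+2\rho)}{1+\rho}$ and $h_3=-\rho^3(1-\rho)$.

For (S1), put $\delta=1-a$. We have $\rho-a=\rho(1-\rho)(5+\rho)/(3-\rho)$ and $\rho+a=\rho(1+\rho)^2/(3-\rho)$, so $|a|<\rho$. Moreover,

$$\delta=\frac{(3+\rho)(1-\rho^2)}{3-\rho}\le4(1-\rho),\quad h_1=\frac{1-\rho^2}\delta\in\Big(\frac12,1\Big),\quad h_2=\frac{\rho^2-a^2}\delta>0,\quad h_1+h_2=2-\delta.\tag{3.4}$$

Substitution into (3.2) and (2.6) gives

$$\begin{array}{lll}\text{(S0)}&\chi_0=(\zeta-1)^2,&\chi_1=\zeta^2-\rho^2,\\ \text{(S1)}&\chi_0=(\zeta-1)^2(\zeta-a),&\chi_1=(\zeta^2-\rho^2)(\zeta+\rho),\\ \text{(S2)}&\chi_0=(\zeta-1)^2(\zeta-\rho^2)^2,&\chi_1=(\zeta^2-\rho^2)^2.\end{array}\tag{3.5}$$

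### 3.3 The practical form of (S1)

Summing the first line of (1.6) over $i$, and then using the second line, we get

$$R^{k+1}=aR^k-h_2\tilde R^k,\qquad\tilde\lambda^{k+1}=\tilde\lambda^k-\frac rmh_1\tilde R^k.$$

Hence (1.2), (1.6) is exactly (S1) with $\mu^k=[R^k]/m$ and $\eta^k=[\tilde\lambda^k]/r$. The second multiplier is carried by the constraint violation of the stored iterate, so it needs no storage of its own.

## 4 Convergence

In this section (1.1) is a general convex problem. For (S1) we use the norm

$$\|(y,\eta,\mu)\|_H^2=\frac{\|y\|^2}\gamma+\frac{\|\eta\|^2}{h_1}+\frac{\|\mu\|^2}{h_2}.$$

**Lemma 4** *Consider two runs of one of the schemes (S0)–(S2) on the same problem, and mark the differences of corresponding quantities by hats. Put $S_k=\|\hat y^k\|^2/\gamma+\|\hat\eta^k\|^2/h_1$. Then*

$$S_{k+1}\le S_k-(1-\rho)\|\hat d^k\|^2-(2-h_1)\|\hat e^k\|^2+2\langle\hat\mu^k,\hat e^k\rangle.\tag{4.1}$$

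*For (S1), with $v=(y,\eta,\mu)$, we also have*

$$\|\hat v^{k+1}\|_H^2\le\|\hat v^k\|_H^2-(1-\rho)\|\hat d^k\|^2-\delta\Big(\|\hat e^k-\hat\mu^k\|^2+\frac{h_1}{h_2}\|\hat\mu^k\|^2\Big).\tag{4.2}$$

*Proof* We omit the index $k$. The vectors $\hat y,\hat d$ lie in $\mathcal D^\perp$, and $\hat\eta,\hat\mu,\hat e$ lie in $\mathcal D$. By (2.1) and monotonicity,

$$0\le\langle\hat y+\hat d+\hat e,\ \hat\eta+\hat\mu-\hat d-\hat e\rangle=-\langle\hat y,\hat d\rangle-\|\hat d\|^2+\langle\hat\eta+\hat\mu,\hat e\rangle-\|\hat e\|^2.$$

On the other hand, $S_{k+1}-S_k=2\langle\hat y,\hat d\rangle+\gamma\|\hat d\|^2-2\langle\hat\eta,\hat e\rangle+h_1\|\hat e\|^2$. Together these give (4.1). For (4.2), add the identity

$$\frac{\|a\hat\mu-h_2\hat e\|^2-\|\hat\mu\|^2}{h_2}=-\frac{\delta(h_1+h_2)}{h_2}\|\hat\mu\|^2-2a\langle\hat\mu,\hat e\rangle+h_2\|\hat e\|^2$$

and use $2-h_1-h_2=\delta=1-a$. ∎

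**Theorem 2** *Let $\rho\in(0,1)$. Run (S0), (S1) or (S2) from any point, with $\mu^0=\xi^0=0$ in the case of (S2). Then $(y^k,\nu^k)$ converges to a point of $Z^*$, and $\tilde x^k$ converges to a solution of (1.1).*

*Proof* In Lemma 4, let the second run be constant at a point of $Z^*\times\{0\}$. We claim that $\{d^k\}$, $\{e^k\}$ and $\{\mu^k\}$ are square summable. This follows from (4.1) for (S0), and from (4.2) for (S1).

For (S2), the sequence $-\mu$ is the output of the stable causal filter $G_0=h_2/(\zeta-a)+h_3/(\zeta-a)^2$ with input $e$. On $|\zeta|=1$ we have $2a\operatorname{Re}\frac1{\zeta-a}=\frac{1-a^2}{|\zeta-a|^2}-1$. Since $h_1+h_2/a=2$, it follows that

$$2-h_1+2\operatorname{Re}G_0\ \ge\ \frac{h_2(1-a^2)/a-2|h_3|}{|\zeta-a|^2}=\frac{(1-\rho)(1+\rho)^2}{|\zeta-\rho^2|^2}\ \ge\ 1-\rho.$$

Parseval's identity for the input $(e^0,\dots,e^K,0,\dots)$ gives

$$\sum_{k\le K}\big\{(2-h_1)\|e^k\|^2-2\langle\mu^k,e^k\rangle\big\}\ge(1-\rho)\sum_{k\le K}\|e^k\|^2.$$

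Summing (4.1), we obtain $(1-\rho)\sum_k(\|d^k\|^2+\|e^k\|^2)\le S_0$. The sequence $\{\mu^k\}$ is square summable because the filter is stable. This proves the claim.

In all three cases $\sum_k|\langle\mu^k,e^k\rangle|<\infty$. By (4.1), $S_k$ therefore converges for every choice of the solution, and $\{(y^k,\eta^k)\}$ is bounded. Since $d^k,e^k,\mu^k\to0$ and $J$ is continuous, any cluster point lies in $Z^*$. Choosing this point in the definition of $S_k$ gives $S_k\to0$. Finally, $\tilde u^k-y^k\to0$ and the $A_i$ have full column rank, so $\tilde x^k$ converges to a solution. ∎

We next assume the error bound

$$\sigma\operatorname{dist}\big((y^k,\nu^k),Z^*\big)\le\|d^k+e^k\|\qquad\text{for all }k.\tag{4.3}$$

By (2.5), it holds on $\mathcal L(\sigma)$. If the $\theta_i$ are piecewise linear-quadratic and the $\mathcal X_i$ are polyhedral, then $J$ is piecewise affine, and the bound holds on every bounded set for some $\sigma>0$ [21].

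The next proof applies Lemma 4 to consecutive iterates, as in [15]. It then adds a cross term to the Lyapunov function, as in hypocoercivity arguments [24]. Here the cross term is built from function values.

**Theorem 3** *Run (S1) with $\rho\in(0,1)$, and suppose that (4.3) holds with $\sigma\in(0,1)$. Let $V_k$ be the squared $H$-distance from $v^k$ to $Z^*\times\{0\}$. Then*

$$V_k\le\frac32\Big(1+\frac4{\delta^2}\Big)\Big(1-\frac{\delta\sigma^2}{96(\sigma^2+\delta^2)}\Big)^kV_0.$$

*In particular, $\rho=\rho_1$ gives $V_k\le8\sigma^{-2}(1-\sigma/306)^kV_0$.*

*Proof* Let $\Delta$ denote the forward difference in $k$. Put $q^k=e^k-\mu^k$ and

$$W_k=\|\Delta v^k\|_H^2=\gamma\|d^k\|^2+h_1\|e^k\|^2+\frac{\|\Delta\mu^k\|^2}{h_2},$$

$$D_k=\|q^k\|^2+\frac{h_1}{h_2}\|\mu^k\|^2,\qquad D_k'=\|\Delta q^k\|^2+\frac{h_1}{h_2}\|\Delta\mu^k\|^2.$$

We again omit the index $k$ where possible. Compare the run with a constant run and with its own shift. Then (4.2) and (3.4) give

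$$\Delta V\le-\delta D,\qquad\Delta W\le-\frac\delta4\|\Delta d\|^2-\delta D'.\tag{4.4}$$

Let $f_{\min}$ be the minimum of $f$ on $\mathcal U$, and define

$$L_k=f(\tilde u^k)+\langle g^k,y^k-\tilde u^k\rangle-f_{\min}.$$

*Step 1: the size of $L$.* Let $(y^*,\nu^*,0)$ attain $V_k$. Since $g\in\partial f(\tilde u)$,

$$L\le\langle g,y-y^*\rangle=-\langle d,y-y^*\rangle\le\sqrt{VW}.$$

Since $\nu^*\in\partial f(y^*)$, we have $f(\tilde u)-f_{\min}\ge\langle\nu^*,e\rangle$, and hence $L\ge-\langle\nu-\nu^*,e\rangle$. Here $\|\nu-\nu^*\|^2\le(h_1+h_2)V\le2V$ and $\|e\|^2\le2W$. Consequently,

$$\delta|L|\le2\delta\sqrt{VW}\le W+\delta^2V.\tag{4.5}$$

*Step 2: the change of $L$.* Convexity gives $f(\tilde u^{k+1})\le f(\tilde u^k)+\langle g^{k+1},\Delta\tilde u^k\rangle$. Also $\Delta g=-h_1e-\Delta q-\Delta d$. Therefore

$$\Delta L\le\langle g^{k+1},\Delta y\rangle-\langle\Delta g,d+e\rangle=-\gamma\|d\|^2-\rho\langle\Delta d,d\rangle+h_1\|e\|^2+\langle\Delta q,e\rangle.$$

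Young's inequality and $\rho^2\le\gamma/2$ yield

$$\Delta L+\frac W2\le\frac14\|\Delta d\|^2+\frac12\|\Delta q\|^2+\frac{1+3h_1}2\|e\|^2+\frac{\|\Delta\mu\|^2}{2h_2}.$$

The update of $\mu$ can be written as $(2-h_1)e=\delta q-\Delta\mu$. By (3.4), $1+3h_1\le4h_1(2-h_1)$ and $\max\{h_1,h_2\}<2-h_1$. Thus

$$\frac{1+3h_1}2\|e\|^2\le\frac{4h_1}{2-h_1}\big(\delta^2\|q\|^2+\|\Delta\mu\|^2\big)\le4\delta^2\|q\|^2+\frac{4h_1}{h_2}\|\Delta\mu\|^2.$$

Since $h_1>1/2$, we arrive at

$$\Delta L+\frac W2\le\frac14\|\Delta d\|^2+5D'+4\delta^2D.\tag{4.6}$$

*Step 3: contraction.* Put $\Phi=5W+\delta L+5\delta^2V$. By (4.4)–(4.6),

$$4(W+\delta^2V)\le\Phi\le6(W+\delta^2V),\qquad\Delta\Phi\le-\delta\Big(\frac W2+\delta^2D\Big).$$

Using $\eta=\nu-\mu$, $h_1>1/2$, $h_2<3/2$ and (4.3), we get

$$V\le4\operatorname{dist}^2\big((y,\nu),Z^*\big)+\Big(\frac2{h_1}+\frac1{h_2}\Big)\|\mu\|^2\le\frac{8W}{\sigma^2}+14D.$$

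Hence $\Phi\le96(1+\delta^2/\sigma^2)(W/2+\delta^2D)$, and $\Phi$ contracts by the stated factor at every step. By (4.2) and the triangle inequality, $W_0\le4V_0$. This proves the first assertion.

For $\rho=\rho_1$, the elementary identity (5.1) below gives

$$\frac\delta\sigma=\frac{(3+\rho)(2-\rho+\rho^2)\sqrt{1+\rho}}{2(3-\rho)}\in[1,2\sqrt2].$$

Thus $\delta\sigma^2/(\sigma^2+\delta^2)\ge2\sqrt2\,\sigma/9$, and the second assertion follows. ∎

*Remark 3* Theorem 3 needs more than the monotonicity of $\partial f$, unlike the results on restarted Halpern iteration. Let $l=2$, $b=0$ and $\sigma^2\le1/2$, and replace each block of $\partial f$ by $\sigma/c$ times the rotation through $\pi/2$. Then $\|d\|=\sigma\|y\|$ and $\|e\|=c\|\nu\|$, so (4.3) holds. Any scheme (2.3) started with $\nu^0=0$ and $s^0=0$ has $e^k=0$ for all $k$. It satisfies $\|y^{k+1}\|^2=(c^2+(1-\gamma)^2\sigma^2)\|y^k\|^2$, so its factor is at least $c$.

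## 5 Optimality

Throughout this section $m\ge3$ and $0<\sigma^2\le1/2$.

### 5.1 Schemes with $m$ and $m+1$ vectors

Put $N=2-\rho+\rho^2$. The function $\rho(3-\rho)/N$ has the derivative $2(1-\rho)(3+\rho)/N^2$, so it increases from $0$ to $1$ on $[0,1]$. Solving a quadratic equation shows that $\rho_1$ is the unique $\rho\in(0,1)$ with

$$c=\frac{\rho(3-\rho)}N,\qquad\text{or equivalently}\qquad\sigma^2=\frac{4(1-\rho)^2(1+\rho)}{N^2}.\tag{5.1}$$

The lower bound rests on the following inequality for cubics.

**Lemma 5** *Let $\chi$ be a real monic cubic whose roots lie in $|\zeta|\le\rho<1$, and let $\Lambda=\chi'(1)/\chi(1)$. Then*

$$4(1-\rho^2)\le(\Lambda-1)^2\chi(1)\le\frac{N^2}{1-\rho}.$$

*Proof* Let $\zeta_1,\zeta_2,\zeta_3$ be the roots, with $\zeta_3$ real, and put $z_i=1/(1-\zeta_i)$. Then $\Lambda=z_1+z_2+z_3$ and $1/\chi(1)=z_1z_2z_3$, where $z_3>0$ and $z_1z_2>0$. We have

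$$z_1+z_2-1=(1-\zeta_1\zeta_2)z_1z_2\ge(1-\rho^2)z_1z_2.$$

Therefore $(1-\rho^2)/\chi(1)\le z_3(\Lambda-1-z_3)\le(\Lambda-1)^2/4$, which is the left inequality.

For the right inequality, put $o_i=\operatorname{Re}z_i\in[\frac1{1+\rho},\frac1{1-\rho}]$. Since $|z_i|\ge o_i$,

$$(\Lambda-1)^2\chi(1)\le\frac{(o_1+o_2+o_3-1)^2}{o_1o_2o_3}.$$

The right side is convex in each variable, so its maximum over the cube is attained at a vertex. The values at the vertices are

$$(2-\rho)^2(1+\rho),\qquad\frac{N^2}{1-\rho},\qquad\frac{(2+\rho+\rho^2)^2}{1+\rho},\qquad(2+\rho)^2(1-\rho).$$

Since $(2\mp\rho)^2(1-\rho^2)\le(2\mp\rho+\rho^2)^2$, the first is at most the second and the fourth is at most the third. Finally,

$$N^2(1+\rho)-(2+\rho+\rho^2)^2(1-\rho)=2\rho^3(3+\rho^2)\ge0,$$

so the second is the largest. ∎

**Theorem 4** *Let $m\ge3$ and $0<\sigma^2\le1/2$.*

*(i) The smallest worst-case factor of a stationary scheme with $m$ vectors is $\rho_0$. It is attained by (S0) with $\rho=\rho_0$.*

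*(ii) For every $\tau>-1$ and $\beta>0$, the smallest worst-case factor of (1.2) followed by an exchangeable correction is $\rho_1$. It is attained by (1.6) with $\rho=\rho_1$.*

*Proof* We use Lemma 3 throughout. Its condition on $E'$ holds for (S1) because $|a|<\rho$.

(i) If a scheme has a factor at most $\rho$, then

$$\rho^2\ge\chi_{\sigma^2}(0)=1-\sigma^2+\sigma^2\chi_1(0)\ge1-\sigma^2-\sigma^2\rho^2.$$

Hence $\rho\ge\rho_0$. Conversely, take (S0) with $\rho=\rho_0$ and $t\in[\sigma^2,1]$. By (3.5), $\chi_t(\zeta)>0$ for real $\zeta$ with $|\zeta|>\rho$. Nonreal roots have squared modulus $1-t-t\rho^2\le\rho^2$.

(ii) *Lower bound.* By Lemma 2, the polynomials (2.6) are cubics. Suppose that the factor is at most $\rho\in(0,1)$. The difference $\chi_{\sigma^2}-\sigma^2\chi_1$ is divisible by $(\zeta-1)^2$. Hence $\chi_{\sigma^2}(1)=\sigma^2\chi_1(1)$, and the two cubics have the same $\Lambda$. Apply the left inequality of Lemma 5 to $\chi_{\sigma^2}$ and the right one to $\chi_1$. This gives

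$$\sigma^2\ge\frac{4(1-\rho^2)(1-\rho)}{N^2}.$$

The right side decreases in $\rho$, so (5.1) shows that $\rho\ge\rho_1$.

*Attainment.* Take (S1) with $\rho=\rho_1$. Define $\zeta_0$ and $h$ by

$$\zeta_0=\frac{\rho(3\rho-1)}N=1-\frac{2(1-\rho^2)}N,\qquad1-2h\rho+\rho^2=\frac{2(1-\rho^2)^2}N.$$

Since $|3\rho-1|<N$ and $2(1-\rho)^2<N<2(1+\rho)^2$, we have $|\zeta_0|<\rho$ and $|h|<1$. Moreover,

$$\chi_{\sigma^2}=(\zeta-\zeta_0)(\zeta^2-2h\rho\zeta+\rho^2).$$

Indeed, both sides are monic cubics. By (3.5) and (5.1), both have the value $4(1-\rho^2)^3/N^2$ at $1$, the logarithmic derivative $(3-\rho)/(1-\rho^2)$ at $1$, and the value $-\rho^3(3\rho-1)/N$ at $0$.

Let $|\zeta|>\rho$. Then $z=(\zeta-\rho)/(\zeta+\rho)$ has positive real part, and

$$\frac{\chi_{\sigma^2}(\zeta)}{\chi_1(\zeta)}=\Big(\frac{1+h}2\,z+\frac{1-h}2\,\frac1z\Big)\Big(\frac{\rho+\zeta_0}{2\rho}\,z+\frac{\rho-\zeta_0}{2\rho}\Big).$$

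Both factors have positive real part, so the product does not lie in $(-\infty,0]$. Hence no convex combination of $\chi_{\sigma^2}$ and $\chi_1$ vanishes at $\zeta$. Every $\chi_t$ with $t\in[\sigma^2,1]$ is such a combination. ∎

### 5.2 Schemes with more storage

**Theorem 5** *Let $m\ge3$ and $0<\sigma^2\le1/2$. For every $k\ge1$ there are a problem in $\mathcal L(\sigma)$ and a starting point from which every span method satisfies $\operatorname{dist}_k\ge\rho_2^k\operatorname{dist}_0>0$. The scheme (S2) with $\rho=\rho_2$ has the worst-case factor $\rho_2$. Thus $\rho_2$ is the optimal factor both for span methods and for stationary schemes with $m+j$ vectors, $j\ge2$.*

*Proof* We begin with the upper bound for (S2). We have $\rho_2+1/\rho_2=2/c$ and $\chi_t(0)=\rho^4\ne0$. Put $\zeta=\rho z$ and $t=\sin^2\varphi\ge\sigma^2$. By (3.5), the equation $\chi_t(\zeta)=0$ is equivalent to

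$$\cos\varphi\,\Big(z+\frac1z-\frac2c\Big)\pm\mathrm i\sin\varphi\,\Big(z-\frac1z\Big)=0,$$

that is, to

$$z\mathrm e^{\pm\mathrm i\varphi}+\frac1{z\mathrm e^{\pm\mathrm i\varphi}}=\frac{2\cos\varphi}c.$$

The right side lies in $[0,2]$, so $|z|=1$. The only eigenvalue of $E'$ is $\rho^2$. By Lemma 3, the factor is $\rho_2$.

*The hard problem.* Let $T$ be the Chebyshev polynomial of degree $k$ for $[\sigma^2,1]$, and let $t_0,\dots,t_k$ be the points where it alternates between $1$ and $-1$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for these points, and put $\pi_n=|\ell_n(0)|$. The signs of the $\ell_n(0)$ alternate, so

$$\sum_n\pi_n=|T(0)|=\tfrac12\big(\rho_2^{2k}+\rho_2^{-2k}\big)\le\rho_2^{-2k}.\tag{5.2}$$

For each $n$ take two copies of the problem of Lemma 3(i) with $t=t_n$. Combine all the copies into one $m$-block problem by making each $A_i$ block diagonal. The result lies in $\mathcal L(\sigma)$. Choose the initial error $\sqrt{\pi_n}\,(1,0)^T$ in the $t_n$-plane of the first copy, $\sqrt{\pi_n}\,(0,1)^T$ in that of the second copy, and zero elsewhere. Then $\operatorname{dist}_0^2=2\sum_n\pi_n$.

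Run any span method and freeze the coefficients that it uses in (2.4). By (2.5), the error stays in these planes, and in each of them it satisfies

$$z^i=z^0+\sum_{n<i}C_{in}(\Pi_\varphi-\Pi_0)z^n.\tag{5.3}$$

Here the $C_{in}$ are diagonal $2\times2$ matrices that do not depend on the plane. The recursion defines a matrix $K(\varphi)$ with $z^k=K(\varphi)z^0$ for every real $\varphi$, and $K(0)=I$.

*A degree bound.* We claim that $\det K(\varphi)$ is a polynomial of degree at most $k$ in $\sin^2\varphi$. Allow a separate angle $\varphi_n$ in the terms of (5.3) that contain $z^n$. With the other angles fixed, $K=K_1+K_2\Pi_{\varphi_n}K_3$ for some $2\times2$ matrices $K_1,K_2,K_3$ independent of $\varphi_n$. Since $\Pi_{\varphi_n}$ has rank one,

$$\det K=\det K_1+\operatorname{tr}\big(\operatorname{adj}(K_1)K_2\Pi_{\varphi_n}K_3\big).$$

So in each of the $k$ angles separately, $\det K$ is a linear combination of $1$, $\cos2\varphi_n$ and $\sin2\varphi_n$. When all angles are equal, it is a trigonometric polynomial of degree at most $k$ in $2\varphi$. It is even, because changing the sign of $\varphi$ conjugates (5.3) by $\operatorname{diag}(1,-1)$. This proves the claim.

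Write $\det K(\varphi)=Q(\sin^2\varphi)$, so that $Q(0)=1$. Every $2\times2$ matrix satisfies $\|K\|_F^2\ge2|\det K|$. Therefore

$$\operatorname{dist}_k^2=\sum_n\pi_n\|K(\arcsin\sqrt{t_n})\|_F^2\ \ge\ 2\sum_n|\ell_n(0)|\,|Q(t_n)|\ \ge\ 2|Q(0)|=2.$$

Together with (5.2), this gives $\operatorname{dist}_k\ge\rho_2^k\operatorname{dist}_0$.

Stationary schemes with $s^0=0$ are span methods, and (S2) can be padded with unused vectors. The last assertion follows. ∎

## 6 Conclusions

The correction (1.4) is equivalent to a plain relaxation with a larger regularization factor, so lowering $\tau$ below $(m-2)/2$ produces no new method. The extra vector that it stores is nevertheless valuable. On the linear test problems, with $m\ge3$ and $\sigma^2\le1/2$, the best use of this vector changes the cost per digit from order $\sigma^{-2}$ to order $\sigma^{-1}$. A second extra vector gains a further factor that tends to $\sqrt2$ as $\sigma\to0$, and more storage gains nothing within the class of span methods. The optimal schemes need an estimate of $\sigma$ for their speed, but not for their convergence. Our lower bounds do not cover methods that treat the blocks differently or use matrix coefficients. For general convex problems under an error bound we have proved the order $\sigma^{-1}$ for (1.6), and the best constant remains open.
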